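# The Cost of Not Knowing the Ancestors: Sharp Bounds for Non-Ancestor Pruning on an Arbitrary Skeleton

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal effects among a few target variables can be estimated from their ancestors alone. When the graph is unknown, a pruning method must also keep every variable that it cannot rule out. We ask how many of these there are when the skeleton is arbitrary and only the causal order is random. We show that under a uniform order, marginal independence tests leave on average no more variables than the true ancestors together with their children. If induced paths to the targets have at most $\ell$ edges, the expected number of survivors is at most $\ell+1$ times the expected number of ancestors. No sound method improves this factor, whatever conditional independence tests it uses. Both results extend to non-uniform orders with sharp constants. For sparse Erdős–Rényi graphs, we obtain the limiting expected number of possible ancestors in closed form. There, all higher-order tests together can remove less than 4.6% of the variables that survive the marginal tests.

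## 1 INTRODUCTION

Causal discovery is often a means of estimating the effects among a small set of targets. Schubert, Claassen and Magliacane (2025) show that only the *possible ancestors* of the targets matter for this task. Their method, Sequential Non-Ancestor Pruning (SNAP), discards the other variables using conditional independence (CI) tests of increasing order. Its benefit depends on how many variables survive.

Worst-case analysis says little about this number, since a target without parents can have every variable as a possible ancestor. Yet in their simulations few variables survive, and the marginal tests do most of the pruning. They leave the expected number of possible ancestors unresolved, and give an overestimate that grows linearly with the number of variables.

We ask a broader question: **does pruning work because of the graphs used in simulations, or does it work on every skeleton?** An adversary chooses the skeleton and the targets, and may use hubs, cliques and bottlenecks. Only the causal order is drawn at random. We compare the number of survivors with the number of true ancestors, which is what we would keep if we knew the graph. Our results are:

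- On every skeleton, the expected number of non-ancestors that survive the marginal tests is at most the expected number of non-ancestors adjacent to an ancestor (Theorem 3.1).
- We determine the worst-case ratio of survivors to ancestors exactly in terms of induced path length, and up to a constant in terms of degree. Marginal tests are minimax optimal among all sound pruning methods (Theorem 3.3). We also give a bound that needs neither parameter (Theorem 3.4).
- We compute the limiting expected numbers of possible ancestors and of survivors in sparse Erdős–Rényi graphs (Theorem 5.1).

## 2 PRELIMINARIES

Let $D$ be a directed acyclic graph (DAG) on a set $\mathbf V$ of $n$ variables. Its *skeleton* $U$ is the underlying undirected graph. A path is *induced* if no two non-consecutive nodes on it are adjacent. A directed path with the fewest edges between two nodes is induced, since any chord would be a shortcut.

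Every node counts as its own ancestor. A set is *ancestral* if it contains the ancestors of its members. A *source* is a node without parents, and $Src(V)$ is the set of sources among the ancestors of $V$.

As in Schubert et al. (2025), we assume causal sufficiency, faithfulness and oracle tests, so a CI test reports d-separation in $D$. DAGs with the same d-separations are *equivalent*. The completed partially directed acyclic graph (CPDAG) $G$ directs the edges on which all DAGs equivalent to $D$ agree. We use two known facts.

- **(F1)** Two DAGs are equivalent iff they have the same skeleton and v-structures (Verma and Pearl, 1990).
- **(F2)** If $X\to Y - Z$ in a CPDAG, then $X\to Z$ (Meek, 1995).

By (F1), replacing the subgraph on an ancestral set by an equivalent DAG preserves equivalence. Restricting two equivalent DAGs to the same set also preserves it. Hence the CPDAG of an ancestral subgraph is the corresponding subgraph of $G$.

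A node is a *possible ancestor* of $T$ if it is an ancestor of $T$ in some DAG equivalent to $D$. Equivalently, it has a *possibly directed* path to $T$ in $G$, meaning a path with no arrowhead pointing back.

SNAP(0) joins every marginally dependent pair and orients every unshielded triple as a collider. It then keeps the nodes with a possibly directed path to a target. For a nonempty set of targets $\mathbf T$, write
$$
\mathbf A=An_D(\mathbf T),\qquad \mathbf P=PossAn_G(\mathbf T),\qquad \mathbf K=\text{the nodes kept by SNAP}(0).
$$
With tests up to order $k$, SNAP($k$) keeps a set between $\mathbf P$ and $\mathbf K$, and SNAP($\infty$) keeps exactly $\mathbf P$ (Schubert et al., 2025, Sec. 3.2). Upper bounds on $\mathbf K$ therefore apply to every variant.

We call a pruning method *sound* if it learns about $D$ only through CI tests and never discards a node of $\mathbf A$. Equivalent DAGs give the same test results, so every sound method keeps $\mathbf P$.

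**Definition 2.1.** Fix a skeleton $U$, targets $\mathbf T$ and weights $w_V>0$. Give each node an independent exponential time $\tau_V$ with rate $w_V$, and direct every edge from its earlier to its later endpoint. We call this a *random causal order*. It is *uniform* if all weights equal 1.

This is the ranking model of Luce (1959) and Plackett (1975), in which heavier nodes tend to come earlier. We write $w(\mathbf S)=\sum_{V\in\mathbf S}w_V$, which is $|\mathbf S|$ in the uniform case. By averaging, our upper bounds for the uniform order also cover skeletons and targets drawn independently of the order.

## 3 COUNTING THE SURVIVORS

We first bound the survivors by the boundary of the ancestor set, and then bound the boundary by the ancestors themselves. All proofs are in App. A.

### 3.1 The Children of the Ancestors Pay for Everything

We start from a description of SNAP(0) in terms of sources. It is essentially contained in the analysis of marginal independence by Textor et al. (2015).

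**Lemma 3.1.** *A node $V$ is in $\mathbf K$ iff $Src(V)\subseteq Src(T)$ for some $T\in\mathbf T$.*

Let $\partial\mathbf A$ be the set of nodes outside $\mathbf A$ with a neighbor in $\mathbf A$. Since $\mathbf A$ is ancestral, each of them is a child of an ancestor. Survivors need not be anywhere near this boundary.

**Example 3.1.** Let $D$ be the chain $T\to V_1\to\dots\to V_{n-1}$. Then $\mathbf A=\{T\}$ and $\partial\mathbf A=\{V_1\}$, but $\mathbf P=\mathbf K=\mathbf V$.

Our main result says that no skeleton behaves like this on average.

**Theorem 3.1.** *For every skeleton, all targets and all weights,*
$$
\mathbb E\big[\,w(\mathbf K\setminus\mathbf A)\;\big|\;\mathbf A\,\big]\;\le\; w(\partial\mathbf A).
$$
*In particular, under the uniform order, $\mathbb E|\mathbf P|\le\mathbb E|\mathbf K|\le\mathbb E|\mathbf A\cup\partial\mathbf A|$.*

To see why, reveal the non-ancestors in causal order. Consider an edge between two unrevealed nodes: $X$, which is on course to survive, and $Y$, which has no parent yet. If $X$ comes next, it puts $Y$ on course to survive. If $Y$ comes next, it is a source outside $\mathbf A$, and $X$ will be pruned. Under the uniform order these events are equally likely, so gains and losses cancel edge by edge. All other changes are losses. The expected count therefore never exceeds its initial value $|\partial\mathbf A|$.

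The same argument tolerates arbitrary latent confounding, provided that nodes confounded with an ancestor are added to the boundary (Remark A.1).

### 3.2 Marginal Tests Are Minimax Optimal

An ancestor can have very many children, so the boundary might seem to depend on degrees. On average it can instead be bounded by distances.

For $V\in\mathbf A$, define the *depth* $\delta(V)$ as the least total weight of the nodes on a directed path from $V$ to $\mathbf T$, not counting $V$. Under the uniform order, this is the directed distance to the targets.

**Theorem 3.2.** *For every skeleton, all targets and all weights,*
$$
\mathbb E\,w(\partial\mathbf A)\;\le\;\mathbb E\sum_{V\in\mathbf A}\delta(V).
$$

Under the uniform order, the two theorems together charge an ancestor at distance $j$ for at most $j$ surviving non-ancestors. On the skeleton of Example 3.1, the expected number of surviving non-ancestors is thus below $\sum_{j\ge1}j/(j+1)!=1$, whatever the length of the chain.

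**Theorem 3.3.** *Suppose that the weights lie in $[1,\kappa]$, that induced paths ending at a target have at most $\ell$ edges, and that all degrees are at most $\Delta$.*

1. *We have $\mathbb E|\mathbf K|\le\big(1+\kappa\min(\ell,\Delta)\big)\,\mathbb E|\mathbf A|$.*
2. *For all $\ell\ge1$, $\kappa\ge1$ and $\varepsilon>0$, some instance with these parameters and one target has $\mathbb E|\mathbf P|\ge(1+\kappa\ell-\varepsilon)\,\mathbb E|\mathbf A|$. For $\kappa=1$ and even $\ell\ge4$, this also holds with a uniformly random target.*
3. *For every $\Delta\ge3$, some instance with maximum degree at most $\Delta$, one target and the uniform order has $\mathbb E|\mathbf P|\ge(\Delta/4)\,\mathbb E|\mathbf A|$.*

The upper bound uses only marginal tests, while the lower bounds apply to every sound method. For given $\ell$ and $\kappa$, the best achievable worst-case ratio is therefore exactly $1+\kappa\ell$, and SNAP(0) achieves it. It also follows that the constant 1 in Theorems 3.1 and 3.2 cannot be lowered. Higher-order tests can help on particular skeletons, but cannot improve this guarantee.

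### 3.3 Skeletons Without Restrictions

A skeleton may have both high degrees and long induced paths. However, a random order is unlikely to produce deep ancestors unless it produces many ancestors. This gives a bound with no structural parameter.

**Theorem 3.4.** *Under the uniform order, for every skeleton with $n\ge2$ and all targets,*
$$
\mathbb E|\mathbf K|\;\le\;14\sqrt{\ln n}\;\,\mathbb E\big[|\mathbf A|^{3/2}\big].
$$
*The exponent cannot be replaced by 1, even with additional logarithmic factors: there are skeletons with one target for which $\mathbb E|\mathbf P|=\Omega(n^{1/8})\,\mathbb E|\mathbf A|$.*

We do not know the best exponent in this bound.

## 4 RELATED WORK

The closest work is that of Schubert et al. (2025, App. B.6). For $t$ random targets, they estimate $\mathbb E|\mathbf P|$ by the expected rank of the last target, which is $t(n+1)/(t+1)$. Hu and Evans (2020, Prop. 4.2) compute the expected number of true ancestors in Erdős–Rényi DAGs. Later work avoids learning the graph over all possible ancestors (Schubert et al., 2026a), adds background knowledge to SNAP (Schubert et al., 2026b), or bounds the worst-case number of tests (Franquesa Monés et al., 2026). We know of no earlier comparison between possible and true ancestors that holds on every skeleton.

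Textor et al. (2015) and Wienöbst and Liśkiewicz (2020) characterize what marginal and low-order tests reveal about a given DAG. Katz et al. (2019), Schmid and Sly (2022) and Jahn et al. (2025) study the sizes of equivalence classes in particular random graph models. They count equivalent DAGs, whereas pruning depends on the union of the ancestor sets across those DAGs.

Random orders on fixed graphs are a standard tool for local algorithms. Nguyen and Onak (2008) bound what we call $\mathbb E|\mathbf A|$ by counting monotone paths. Applied to $\mathbf K$, such a count gives a bound exponential in $\Delta$ and no comparison with $\mathbf A$. Our inequalities are closer in spirit to the analyses of random greedy independent sets by Yoshida et al. (2009) and Censor-Hillel et al. (2016).

We borrow two proof ideas. The cancellation along edges in Theorem 3.1 is the one behind the voter model martingale (Clifford and Sudbury, 1973; Holley and Liggett, 1975). The weighting of paths by their branching numbers in Theorem 3.4 goes back to Knuth (1975).

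## 5 SPARSE RANDOM GRAPHS

The simulations of Schubert et al. (2025) use sparse random graphs. For Erdős–Rényi skeletons, all three expectations have closed-form limits.

**Theorem 5.1.** *Fix $d>0$ and $t\ge1$. Include each edge independently with probability $d/n$, choose $t$ targets uniformly, and use the uniform order. Put $q=1-e^{-d}$ and $c=te^d/d$. As $n\to\infty$,*
$$
\mathbb E|\mathbf A|\to cq,\qquad
\mathbb E|\mathbf P|\to c\Big(2+q-\tfrac12e^q(2-q)^2\Big),\qquad
\mathbb E|\mathbf K|\to c\,(e^q-1).
$$
*Consequently, for every $d$,*
$$
\lim_{n\to\infty}\frac{\mathbb E|\mathbf K|}{\mathbb E|\mathbf A|}<e-1,
\qquad
\lim_{n\to\infty}\frac{\mathbb E|\mathbf K\setminus\mathbf P|}{\mathbb E|\mathbf K|}\le\frac{3e/2-4}{e-1}<0.046 .
$$

The first limit agrees with Hu and Evans (2020). Table 1 evaluates the formulas.

| $d$ | Ancestors | Possible ancestors | Kept by SNAP(0) | Share removable by further tests |
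|---|---|---|---|---|
| 1 | 1.72 | 2.37 | 2.40 | 1.1% |
| 2 | 3.19 | 4.93 | 5.08 | 2.9% |
| 3 | 6.36 | 10.21 | 10.62 | 3.9% |
| 4 | 13.40 | 21.81 | 22.78 | 4.3% |

*Table 1: Limiting expected counts per target.*

For $d=3$ and four targets, the limit of $\mathbb E|\mathbf P|$ is 40.8. Schubert et al. (2025, App. B.6) observe means of 19.6 at $n=50$ and 33.8 at $n=300$, where their estimate is 240.8. Their graphs are finite and have a degree cap, so the comparison is only indicative.

The last column offers an explanation for their finding that prefiltering with SNAP(1) or SNAP(2) adds little to SNAP(0) on large sparse graphs. The limit does not describe small dense graphs, where they find that higher orders do help.

## 6 CONCLUSIONS

A random causal order is enough to control the number of variables that survive pruning. On every skeleton, the surviving non-ancestors are bounded in expectation by the boundary of the ancestor set, and hence by the total depth of the ancestors. The resulting ratio $1+\kappa\ell$ is optimal among all sound methods.

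These results assume oracle tests and targets chosen without knowledge of the order. They do not address ancestors lost to testing errors in finite samples. The best exponent in Theorem 3.4 also remains open.

# Supplementary Materials

## A PROOFS

### A.1 Proof for Lemma 3.1

Let $Dep(V)$ consist of $V$ and the nodes marginally dependent on it. SNAP(0) puts an arrowhead at $V$ on the edge between $V$ and $X$ iff some third node is adjacent to $V$ but not to $X$. This happens iff $Dep(V)\not\subseteq Dep(X)$.

The sets $Dep$ therefore increase along possibly directed paths. Conversely, if $Dep(V)\subseteq Dep(T)$, then either $V=T$ or the two are joined by an edge without an arrowhead at $V$. Thus
$$
V\in\mathbf K\iff Dep(V)\subseteq Dep(T)\text{ for some }T\in\mathbf T. \tag{1}
$$
Two nodes are marginally d-connected iff they have a common ancestor, and hence iff they have a common source. So $Src(V)\subseteq Src(T)$ implies $Dep(V)\subseteq Dep(T)$. The converse holds because the sources in $Dep(V)$ are exactly $Src(V)$. ∎

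### A.2 Proof for Theorem 3.1

**Conditioning on the ancestors.** Fix $\mathbf S\supseteq\mathbf T$. For $V\notin\mathbf S$, let $\rho_V$ be the latest time of a neighbor of $V$ in $\mathbf S$, or 0 if there is none. The event $\mathbf A=\mathbf S$ holds iff:

1. every node of $\mathbf S$ has a directed path to $\mathbf T$ inside $\mathbf S$; and
2. $\tau_V>\rho_V$ for all $V\notin\mathbf S$.

The first condition and the values $\rho_V$ depend only on the times in $\mathbf S$. Condition on those times and on $\mathbf A=\mathbf S$. The remaining times are then independent, and $\tau_V-\rho_V$ is exponential with rate $w_V$.

In other words, $V$ *arrives* at rate 0 before time $\rho_V$ and at rate $w_V$ afterwards. Nodes outside $\mathbf A\cup\partial\mathbf A$ have rate $w_V$ from the start.

**A coloring process.** We color only the nodes outside $\mathbf A$. Initially, $\partial\mathbf A$ is blue and the others are white. When $V$ arrives, apply these steps in order:

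1. If $V$ is white, it turns red.
2. If $V$ is now red, its neighbors that have not yet arrived turn red.
3. If $V$ is blue, its white neighbors turn blue.

A node keeps its color after its arrival, and no white node has arrived.

Just before it arrives, $V$ is white iff it has no neighbor in $\mathbf A$ and no earlier neighbor outside $\mathbf A$. This says exactly that $V$ is a source of $D$. At the same moment, $V$ is red iff it has a red parent. Parents in $\mathbf A$ have all their sources in $\mathbf A$. By induction along the order, $V$ ends red iff $Src(V)\not\subseteq\mathbf A$. By Lemma 3.1, every node of $\mathbf K\setminus\mathbf A$ ends blue.

**The drift.** Let $\Phi_s$ be the total weight of the blue nodes at time $s$. Let $\mathcal E_s$ be the set of adjacent pairs $(X,Y)$ in which $X$ is blue and has not arrived, and $Y$ is white. There are three kinds of arrival.

- A blue node $X$ arrives at rate at most $w_X$, and raises $\Phi$ by $\sum_{Y:(X,Y)\in\mathcal E_s}w_Y$.
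- A white node $Y$ is outside $\partial\mathbf A$, so it arrives at rate exactly $w_Y$. It lowers $\Phi$ by $\sum_{X:(X,Y)\in\mathcal E_s}w_X$.
- The arrival of a red node cannot raise $\Phi$.

In every state, the drift of $\Phi$ is therefore at most
$$
\sum_{(X,Y)\in\mathcal E_s}(w_Xw_Y-w_Yw_X)=0 .
$$
The process has finitely many states and piecewise constant rates, so $\mathbb E\,\Phi_s$ is non-increasing. Letting $s\to\infty$, the conditional expectation of $w(\mathbf K\setminus\mathbf A)$ is at most $\Phi_0=w(\partial\mathbf A)$. Averaging over the times in $\mathbf A$ completes the proof. ∎

**Remark A.1.** Add any fixed set of bidirected edges to represent latent confounders, and assume faithfulness. Enlarge $\partial\mathbf A$ by the nodes outside $\mathbf A$ with a bidirected edge into $\mathbf A$, and color these blue at the start. Equation (1) and the drift computation are unchanged.

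A red node $V$ now has a parentless ancestor $X\notin\mathbf A$ with no bidirected edge into $\mathbf A$. Then $X\in Dep(V)\setminus Dep(T)$ for every target $T$, so $V$ is pruned. Hence Theorem 3.1 holds with the enlarged boundary.

### A.3 Proof for Theorem 3.2

We show that for every node $V$,
$$
w_V\Pr(V\in\mathbf A\cup\partial\mathbf A)\le\mathbb E\big[(w_V+\delta(V))\,\mathbf 1\{V\in\mathbf A\}\big]. \tag{2}
$$
Summing over $V$ and subtracting $\mathbb E\,w(\mathbf A)$ gives the theorem. For a target, both sides equal $w_V$, so let $V\notin\mathbf T$.

For $s\ge0$, consider the skeleton paths $V,V_1,\dots,V_j$ with $V_j\in\mathbf T$ and $s<\tau_{V_1}<\dots<\tau_{V_j}$. Let $M_s$ be the least value of $w_{V_1}+\dots+w_{V_j}$ over these paths, or $\infty$ if there is none. This process is independent of $\tau_V$, and it has two properties.

- $V\in\mathbf A$ iff $M_{\tau_V}<\infty$, and then $\delta(V)=M_{\tau_V}$.
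- If $V\in\mathbf A\cup\partial\mathbf A$, then $M_0<\infty$. For $V\in\partial\mathbf A$, take a neighbor in $\mathbf A$. Its directed path to $\mathbf T$ lies in $\mathbf A$, and so avoids $V$.

By memorylessness, $M_s$ has the law of $M_0$ computed after deleting each node $X\ne V$ with probability $1-e^{-w_Xs}$, independently of everything else. Suppose that $M_0=x<\infty$, and fix a path attaining this value. The path is untouched with probability $e^{-xs}$, and then the minimum is still $x$. Thus
$$
\Pr(M_s=x)\ge e^{-xs}\Pr(M_0=x).
$$
Summing over the finitely many possible finite values $x$, the right side of (2) is
$$
\sum_x(w_V+x)\int_0^\infty w_Ve^{-w_Vs}\Pr(M_s=x)\,ds\;\ge\;w_V\sum_x\Pr(M_0=x)=w_V\Pr(M_0<\infty).
$$
The second property now gives (2). ∎

### A.4 Proof for Theorem 3.3

**Part 1.** The weights are at least 1, so Theorem 3.1 gives $\mathbb E|\mathbf K\setminus\mathbf A|\le\mathbb E\,w(\partial\mathbf A)$. We always have $w(\partial\mathbf A)\le\kappa\Delta|\mathbf A|$. Moreover, $\delta(V)\le\kappa\ell$, because a directed path with the fewest edges is induced. Theorem 3.2 therefore gives $\mathbb E\,w(\partial\mathbf A)\le\kappa\ell\,\mathbb E|\mathbf A|$.

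For the lower bounds, *attaching a clique* $\mathbf Q$ at $R$ means adding new nodes $\mathbf Q$ that are adjacent exactly to each other and to $R$. We use the following observation.

**(∗)** If $R\in\mathbf A$ and $R$ has no parent outside $\mathbf Q$, then $\mathbf Q\subseteq\mathbf P$.

Indeed, $\mathbf Q\cup\{R\}$ is then ancestral and complete. Reordering it with $R$ last gives an equivalent DAG in which all its nodes are ancestors of a target.

**Part 2.** Take a path on $\ell$ nodes from $T$ to $R$, each of weight $\kappa$. Attach at $R$ a clique $\mathbf Q$ of $m$ nodes of weight 1. Induced paths ending at $T$ have at most $\ell$ edges.

Let $p=\Pr(R\in\mathbf A)$, which is positive and does not depend on $m$. When $R\in\mathbf A$, the whole path is directed towards $T$, so (∗) gives $\mathbb E|\mathbf P|\ge mp$. A node of $\mathbf Q$ is in $\mathbf A$ iff it precedes all the path nodes and the path is directed towards $T$. By memorylessness, this has probability $p/(1+\kappa\ell)$. Hence
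$$
\mathbb E|\mathbf A|\le\ell+\frac{mp}{1+\kappa\ell},
$$
and the claim follows as $m\to\infty$.

For a random target, write $\ell=2h+2$ with $h\ge1$. Take $m$ paths of $h$ edges from a common center to nodes $R_1,\dots,R_m$, and attach a clique $\mathbf Q_i$ of $m$ nodes at each $R_i$. A fraction $1-o(1)$ of all pairs $(V,T)$ have $V\in\mathbf Q_j$ and $T\in\mathbf Q_i$ with $i\ne j$.

Such a pair is joined by a unique induced path, which has $\ell$ edges. So $\Pr(V\in\mathbf A)=1/(\ell+1)!$. By (∗), $\Pr(V\in\mathbf P)\ge\Pr(R_j\in\mathbf A)=1/\ell!$. Averaging over all pairs gives a ratio of at least $\ell+1-o(1)$.

**Part 3.** Put $b=\Delta-1$ and $j=\lfloor b/2\rfloor-1$. Take the complete $b$-ary tree of depth $j$ rooted at $T$, and attach a clique of $b$ nodes at each node of depth $j$.

For $i\le j+1$, the expected number of ancestors at distance $i$ from $T$ is $a_i=b^i/(i+1)!$. We have $a_i\ge2a_{i-1}$ for $1\le i\le j$, and $a_{j+1}\le2a_j$. Thus $\mathbb E|\mathbf A|\le4a_j$. By (∗), $\mathbb E|\mathbf P|\ge(b+1)a_j=\Delta a_j$. ∎

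### A.5 Proof for Theorem 3.4

Here we generate the uniform order from independent uniform times on $[0,1]$.

**Upper bound.** Let $H$ be the largest depth in $\mathbf A$. Let $F$ be the event that all times exceed $n^{-4}$, so that $\Pr(F)\ge1-n^{-3}$. Fix integers $k\ge h\ge1$ with
$$
h^2\ge16e^2k\ln n. \tag{3}
$$
If $F$ holds, $H=h$ and $|\mathbf A|=k$, then some induced path $V_0,\dots,V_h$ with $V_0\in\mathbf T$ has times $s_0>\dots>s_h>n^{-4}$.

Fix an induced path $V_0,\dots,V_h$ in the skeleton. For $i<h$, let $\mathbf B_i$ be the set of neighbors of $V_i$ that are neither equal nor adjacent to any of $V_0,\dots,V_{i-1}$. Put $b_i=|\mathbf B_i|$. These sets are disjoint, and the only path node in $\mathbf B_i$ is $V_{i+1}$.

Let $Y$ count, over all $i<h$, the nodes of $\mathbf B_i\setminus\{V_{i+1}\}$ that are earlier than $V_i$. When the path is directed towards $V_0$, these nodes are ancestors, so $|\mathbf A|=k$ forces $Y\le k$. Given the times on the path, for any $\lambda\in(0,1)$,
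$$
\Pr(Y\le k)\le(1-\lambda)^{-k}\prod_{i<h}(1-\lambda s_i)^{b_i-1}\le(1-\lambda)^{-k}\prod_{i<h}\frac1{b_i\lambda s_i}.
$$
The first step is Markov's inequality for $(1-\lambda)^Y$. The second uses $bx(1-x)^{b-1}\le1$.

Take $\lambda=h/(h+k)$, so that $(1-\lambda)^{-k}\le e^h$ and $1/\lambda\le2k/h$. The integral of $\prod_{i<h}s_i^{-1}$ over the allowed times is at most $(4\ln n)^h/h!$. Using $h!\ge(h/e)^h$ and (3), this path contributes probability at most
$$
\Big(\frac{8e^2k\ln n}{h^2}\Big)^h\prod_{i<h}\frac1{b_i}\;\le\;2^{-h}\prod_{i<h}\frac1{b_i}.
$$
For a fixed $V_0$, the products $\prod_{i<h}b_i^{-1}$ sum to at most 1 over all induced paths. This is because each is the probability of generating that path by choosing every $V_{i+1}$ uniformly from $\mathbf B_i$.

Since $k\ge h$, condition (3) gives $h\ge16e^2\ln n$, and so $2^{-h}\le n^{-80}$. Take a union bound over $V_0$, $h$ and $k$, noting that $|\mathbf A|>H$ always holds. With probability at least $1-2n^{-3}$, we get $H\le4e\sqrt{|\mathbf A|\ln n}$.

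The total depth never exceeds $n^2$. Theorems 3.1 and 3.2 now give
$$
\mathbb E|\mathbf K|\le\mathbb E|\mathbf A|+4e\sqrt{\ln n}\;\mathbb E\big[|\mathbf A|^{3/2}\big]+\frac2n\le14\sqrt{\ln n}\;\mathbb E\big[|\mathbf A|^{3/2}\big].
$$

**Lower bound.** Take layers $\{T\},\mathbf L_1,\dots,\mathbf L_m,\{X\},\{R\}$ with $|\mathbf L_i|=m-1$, and join consecutive layers completely. Attach a clique $\mathbf Q$ of $m^4$ nodes at $R$. Then $n=\Theta(m^4)$, and an induced path from $T$ to $X$ visits each intermediate layer exactly once.

Starting from $s_0=\tau_T$, define
$$
\gamma_i=\min_{V\in\mathbf L_i}\big((s_{i-1}-\tau_V)\bmod1\big),\qquad s_i=s_{i-1}-\gamma_i .
$$
The $\gamma_i$ are independent $\mathrm{Beta}(1,m-1)$ variables. If $s_i>0$, it is the latest time of an ancestor in $\mathbf L_i$. If $s_i<0$, that layer contains no ancestor. So $X\in\mathbf A$ iff $\tau_X<s_m$.

Put $\Gamma=\sum_i\gamma_i$ and $W=\max(1-\Gamma,0)$. Integrating over the times of $T$, $X$, $R$ and any $V\in\mathbf Q$ gives
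$$
\Pr(R\in\mathbf A)=\mathbb E[W^3]/6,\qquad\Pr(V\in\mathbf A)=\mathbb E[W^4]/24 .
$$
Each $\gamma_i$ has mean $1/m$, variance $(1+o(1))m^{-2}$ and fourth moment $O(m^{-4})$. Thus $\mathbb E[W^4]=O(m^{-2})$. By Lyapunov's central limit theorem, $\sqrt m\,(1-\Gamma)$ tends to a standard normal variable, so $\mathbb E[W^3]=\Omega(m^{-3/2})$.

There are $O(m^2)$ nodes outside $\mathbf Q$, so $\mathbb E|\mathbf A|=O(m^2)$. By (∗), $\mathbb E|\mathbf P|=\Omega(m^{5/2})$. The ratio is $\Omega(m^{1/2})=\Omega(n^{1/8})$. ∎

### A.6 Proof for Theorem 5.1

**Membership is local.** We claim that whether $V$ lies in $\mathbf A$, $\mathbf P$ or $\mathbf K$ is determined by the DAG on $An_D(\{V\}\cup\mathbf T)$. For $\mathbf A$ this is clear, and for $\mathbf K$ it follows from Lemma 3.1.

For $\mathbf P$, take a shortest possibly directed path from $V$ to $\mathbf T$. Suppose that consecutive nodes $X,Y,Z$ on it form a collider in $D$. Then $Y-Z$ in $G$, and there are two cases.

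- If $X\to Y$ in $G$, then (F2) gives the shortcut $X\to Z$.
- If $X-Y$ in $G$, then $X$ and $Z$ are adjacent by (F1). Their edge is not $Z\to X$ in $G$, since (F2) would then give $Z\to Y$. So this edge is a shortcut.

The path therefore has no collider, and lies in $An_D(\{V\}\cup\mathbf T)$. The claim follows because the CPDAG of this ancestral subgraph is the corresponding subgraph of $G$.

**Passing to a tree.** Draw the times uniformly from $[0,d]$. For any fixed radius, the neighborhoods of the targets can be coupled, with probability tending to 1, with those of the roots of $t$ independent Poisson($d$) branching trees (van der Hofstad, 2024, Ch. 2). In such a tree, the times of the new neighbors of each node form a Poisson process of rate 1 on $[0,d]$. A node has at most $e^d$ ancestors in its own subtree in expectation, so all ancestor sets are almost surely finite.

By locality, the three counts within a fixed distance $r$ of the targets converge in distribution. They are bounded by the size of the radius-$r$ neighborhood, whose second moment is bounded in $n$. So their expectations converge too.

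Every node of $\mathbf K$ is joined to a target by a path without colliders. A path with $j$ edges has no collider with probability $2^j/(j+1)!$. Nodes beyond distance $r$ thus contribute at most $t\sum_{j>r}(2d)^j/(j+1)!$, both for finite $n$ and in the limit. This tends to 0 as $r\to\infty$. It remains to compute the expectations in one tree with root $T$.

**Describing the three sets.** In a tree, an edge $X\to Y$ is undirected in the CPDAG iff no ancestor of $Y$ has two parents. If none does, the ancestors of $Y$ form a chain, which can be reversed. Otherwise the edge belongs to a v-structure or lies on a directed path below one. Since there are no triangles, (F2) directs every edge of that path.

A node $V\in\mathbf K$ is joined to $T$ by a unique path $V\leftarrow\dots\leftarrow R\to\dots\to T$, where either side may be empty. Lemma 3.1 and the preceding paragraph give:

- $V\in\mathbf A$ iff $V=R$.
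- $V\in\mathbf K$ iff every node after $R$ on the way to $V$ has exactly one parent.
- For $V\in\mathbf K\setminus\mathbf A$, we have $V\in\mathbf P$ iff the ancestors of $R$ form a chain.

**Computing the expectations.** By the Mecke formula (Last and Penrose, 2017, Ch. 4), expected path counts are integrals over the times on the path, with the other neighbors of its nodes still forming independent Poisson processes. Let $s$ be the time of $R$, and put $y=e^{-s}$ and $x=e^{-d}$.

The directed paths from $R$ to $T$ contribute the intensity
$$
\frac1d\sum_{j\ge0}\frac{(d-s)^j}{j!}\,ds=\frac{e^d}{d}\,e^{-s}\,ds .
$$
A node at time $u$ has no further parent with probability $e^{-u}$. So the paths from $R$ to a survivor contribute
$$
\sum_{j\ge0}\frac1{j!}\Big(\int_s^de^{-u}\,du\Big)^j=e^{y-x},
$$
where the term $j=0$ is $R$ itself. Independently, the ancestors of $R$ form a chain with probability
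$$
e^{-s}\sum_{j\ge0}\frac1{j!}\Big(\int_0^se^{-u}\,du\Big)^j=ye^{1-y}.
$$
Changing variables from $s$ to $y$ and summing over the $t$ trees,
$$
\mathbb E|\mathbf A|\to c\int_x^1dy=cq,\qquad
\mathbb E|\mathbf K|\to c\int_x^1e^{y-x}\,dy=c\,(e^q-1),
$$
$$
\mathbb E|\mathbf P\setminus\mathbf A|\to c\int_x^1ye^{1-y}\big(e^{y-x}-1\big)\,dy=c\Big(2-\tfrac12e^q(1+x)^2\Big).
$$
Since $1+x=2-q$, these are the three stated limits.

**The ratios.** The function $(e^q-1)/q$ is strictly increasing and $q<1$, which gives the first bound. For the second, expanding the exponentials gives
$$
\lim_{n\to\infty}\frac{\mathbb E|\mathbf K\setminus\mathbf P|}{\mathbb E|\mathbf K|}
=\frac{e^q(3-2q+q^2/2)-3-q}{e^q-1}
=\frac{\sum_{k\ge4}\binom{k-2}{2}q^k/k!}{\sum_{k\ge1}q^k/k!}.
$$
The last expression is the mean of a non-decreasing function of $k$ under weights proportional to $q^k/k!$, so it is non-decreasing in $q$. Its value at $q=1$ is $(3e/2-4)/(e-1)<0.046$. ∎
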